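# Shrinkage provably erodes the noise tolerance of boosted trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Malik, and Tan showed that, under a $\gamma$-weak learning assumption, a single greedy decision tree tolerates nasty noise of rate about $\gamma$. They asked for a similar guarantee for XGBoost. We show that this guarantee does not carry over, and we determine what replaces it. With learning rate $\nu$, the tolerable rate is $\Theta(\gamma^K)$, where $K=\Theta(1/\nu)$ is the number of rounds needed on clean data. Our lower bound flips labels at a single point, and it makes XGBoost misclassify every positive example after any number of rounds. For first-order gradient boosting, we show that the tolerable rate falls to $\exp(-\Theta(1/\gamma))$ as $\nu\to0$.

## 1 Introduction

Gradient boosted trees [Fri01] are among the most widely used classifiers for tabular data. Systems such as XGBoost [CG16] and LightGBM [KMF+17] maintain a real-valued score. In each round they fit a greedy top-down tree to the residuals and add $\nu$ times this tree to the score. The use of a small learning rate $\nu$, known as *shrinkage*, is a standard safeguard against overfitting.

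**Prior work on noise tolerance.** Kearns and Mansour [KM96] analyzed a single greedy tree as a boosting algorithm. Blanc, Lange, Malik, and Tan [BLMT22] extended this analysis to the nasty noise model of [BEK02]. They assume that every node a tree could contain admits a split with advantage $\gamma$ on the clean distribution. A large enough greedy tree then reaches error $\varepsilon$ at noise rate $O(\varepsilon\gamma)$, and this rate is optimal up to a logarithmic factor.

Their first open problem asks for similar guarantees for ensembles such as XGBoost. A positive answer looks plausible, since the first tree that XGBoost builds uses exactly the Gini criterion they analyze. We know of no earlier upper or lower bound for gradient boosted trees in their setting.

### 1.1 Our contributions

Let $\mu\in(0,\frac12)$ be the fraction of positive training labels, which we regard as a constant. Let $K=\Theta(1/\nu)$ be the number of rounds that the booster needs to classify clean data correctly with perfect trees.

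**Theorem 1.1** (XGBoost is far less noise tolerant than one tree; see Theorem 3.1 for formal version). *Suppose $K\ge2$ and $\gamma\le O(\nu^2)$. There is a distribution satisfying the $\gamma$-weak learning assumption, and a corruption of its labels of rate $O(\gamma/\nu^2)^K$, on which XGBoost with any depth limit of at least $3K$ misclassifies every positive example after every round.*

For example, $\nu=\mu=0.1$ gives $K=5$. Noise of rate $O(\gamma^5)$ then defeats XGBoost, while one Gini tree trained on the same data has error $O(\gamma^4)$. For suitable $\nu=\Theta(\sqrt\gamma)$, noise of rate $2^{-\Omega(1/\sqrt\gamma)}$ is enough. Early stopping does not help, and the theorem holds for every tie-breaking rule.

**Optimality of Theorem 1.1.** The exponent $K$ is exactly right.

**Theorem 1.2** (Matching guarantee; see Theorem 4.1 for formal version). *For fixed $\nu$ and sufficiently deep trees, $K$ rounds of XGBoost achieve error $\varepsilon$ at noise rate $O(\varepsilon\gamma^K)$.*

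Each round therefore costs one factor of $\gamma$. For a large learning rate such as $\nu=0.3$ we have $K=1$, and the effect appears in the logistic loss instead. There the exponent of $\gamma$ needed to reach loss $\varepsilon$ is $\ln(1/\varepsilon)/\nu\pm O(1)$ (Corollary 4.4).

**Vanishing learning rates.** XGBoost takes Newton steps. For the variant that takes gradient steps, our bounds match however small $\nu$ is.

**Theorem 1.3** (First-order boosting; see Theorem 5.1 for formal version). *For constant error, the tolerable noise rate of first-order gradient boosting is $(1+\nu/\gamma)^{-\Theta(1/\nu)}$. In particular, it is $\exp(-\Theta(1/\gamma))$ whenever $\nu\le\gamma$.*

Appendix A covers further related work. Appendix B extends the lower bounds to finite samples and regularization.

## 2 Preliminaries

**Notation.** Examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$, and $\mathcal H$ is a finite class of splitting functions $\mathcal X\to\{0,1\}$. A *cell* is a set obtained by fixing the values of some functions in $\mathcal H$. We write $\sigma(z)=1/(1+e^{-z})$. For vectors in the plane,
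$$\rho(R,W)=R/W,\qquad \det\big((R,W),(R',W')\big)=RW'-R'W.$$
Throughout, $\nu,\gamma\in(0,1]$.

### 2.1 Gradient boosted trees

We consider two standard boosters for the logistic loss (see [Sig18]). They differ only in a weight function $\omega$. *XGBoost* uses $\omega=\sigma(1-\sigma)$, and *first-order boosting* uses $\omega\equiv1$.

> **Boosting on $\widehat{\mathcal D}$ with learning rate $\nu$ and depth limit $t$.**
>
> Let $\mu=\Pr_{\widehat{\mathcal D}}[y=1]$ and $F_0\equiv\ln\frac{\mu}{1-\mu}$. For $k=0,1,\dots$:
>
> 1. For each cell $A$, define
> $$U(A)=(R(A),W(A))=\mathbb E_{\widehat{\mathcal D}}\big[\big(y-\sigma(F_k(x)),\ \omega(F_k(x))\big)\,\mathbf 1_A(x)\big].$$
> 2. Grow a tree top-down. The gain of splitting $A$ into $A_0,A_1$ is
> $$\frac{R(A_0)^2}{W(A_0)}+\frac{R(A_1)^2}{W(A_1)}-\frac{R(A)^2}{W(A)},$$
> or $0$ if a child has no mass. A node of depth less than $t$ is split by a function of maximum gain, provided that gain is positive.
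> 3. On each leaf $A$, set $F_{k+1}=F_k+\nu R(A)/W(A)$.
>
> The prediction after $k$ rounds is $\mathbf 1[F_k(x)>0]$.

These are the gain and leaf formulas of [CG16], with exact expectations and without regularization. Expanding the gain gives
$$\mathrm{gain}=\frac{\det(U(A_0),U(A))^2}{W(A_0)\,W(A_1)\,W(A)}.\tag{1}$$

**Ideal scores.** If every leaf contained only one label, all positive examples would have score $a_k$ and all negative examples score $b_k$. Here $a_0=b_0=F_0$ and
$$\alpha_k=1-\sigma(a_k),\quad\beta_k=\sigma(b_k),\quad a_{k+1}=a_k+\frac{\nu\alpha_k}{\omega(a_k)},\quad b_{k+1}=b_k-\frac{\nu\beta_k}{\omega(b_k)}.$$
We also write $f_k(1)=a_k$ and $f_k(0)=b_k$. When $k$ is understood, the ideal residual and weight vectors of the two labels are
$$e_1=(\alpha_k,\omega(a_k)),\qquad e_0=(-\beta_k,\omega(b_k)).$$

Define $K=\min\{k:a_k>0\}$. While $a_k\le0$, its step lies in $[\nu/2,\nu/\mu]$ and is at least as long as the step of $b_k$. Hence $K=\Theta_\mu(1/\nu)$, and $|a_k|,|b_k|\le2|a_0|$ for $k<K$.

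A group of examples with ideal scores has mean residual zero exactly when its fraction of positives is the *balance point*
$$m_k=\frac{\beta_k}{\alpha_k+\beta_k}.$$
Note that $m_0=\mu$.

### 2.2 Weak learning and adversarial noise

**Definition 2.1** (Weak learning assumption of [BLMT22]). $\mathcal H$ satisfies the *$\gamma$-weak learning assumption* with respect to $\mathcal D$ if, conditioned on any cell of positive probability, some $h\in\mathcal H$ has $|\mathrm{Cov}[h,y]|\ge\gamma\,\mathrm{Var}[y]$.

When both labels occur in the cell, this says that the *advantage* $|\Pr[h=1\mid y=1]-\Pr[h=1\mid y=0]|$ is at least $\gamma$.

As in the formal theorems of [BLMT22], noise of rate $\eta$ replaces $\mathcal D$ by some $\widehat{\mathcal D}$ within total variation distance $\eta$. Error is measured on $\mathcal D$.

**Definition 2.2** (Tolerable rate). Fix $\nu$, $\mu$, and $\varepsilon\in(0,\mu/2)$. A rate $\eta$ is *tolerated* if the following holds for every $(\mathcal H,\mathcal D)$ satisfying Definition 2.1 and every rate-$\eta$ corruption with positive fraction $\mu$: for all sufficiently large $t$, some round has error at most $\varepsilon$. We write $\eta^\star$ for the supremum of the tolerated rates.

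## 3 Proof of Theorem 1.1: Freezing XGBoost

**Theorem 3.1** (Formal version of Theorem 1.1). *For each $\mu\in(0,\frac12)$ there are $c,C>0$ such that the following holds whenever $K\ge2$ and $\gamma\le c\nu^2$. There are distributions $\mathcal D,\widehat{\mathcal D}$ over $\{0,1\}^{3K+1}\times\{0,1\}$ such that:*

1. *The coordinate functions satisfy the $\gamma$-weak learning assumption with respect to $\mathcal D$.*
2. *$\widehat{\mathcal D}$ has positive fraction $\mu$. It is obtained from $\mathcal D$ by flipping labels of total mass at most $(C\gamma/\nu^2)^K$ at one point.*
3. *For every $t\ge3K$, every tie-breaking rule, and every number of rounds, XGBoost trained on $\widehat{\mathcal D}$ predicts $0$ on the whole support of $\mathcal D$. Its error is at least $\mu/2$.*

**Proof sketch.** The lower bound of [BLMT22] uses noise to cancel the gain of every split in a region about $1/\gamma$ times heavier than the noise. We start from the same idea, but let the booster create each further cancellation itself.

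A region with zero gains and zero mean residual is *frozen*: its scores stop moving. It falls behind its surroundings, and to later trees this lag looks like noise. We place the frozen region inside a heavier parity-like region, which can be split only because its mean residual differs from that of the frozen part. We choose its fraction of positives so that this difference vanishes at a prescribed round. The heavier region then freezes too, and the process repeats.

The next proposition applies to both boosters.

**Proposition 3.2** (Freezing on a schedule). *Let $L\ge2$, $B\ge2$, and $\Delta>0$. Let $0=k_1<\dots<k_L$ and $\mu_j=m_{k_j}$. Suppose that*

- *(i) $|a_k|,|b_k|\le B$ for all $k\le k_L$;*
- *(ii) $m_0<m_1<\dots<m_{k_L}$;*
- *(iii) $\Delta\le\mu_{j+1}-\mu_j\le B\Delta$ for all $j<L$.*

*There are $c_0>0$ and $p_0\in(0,1/e]$, depending only on $B$, such that for every $p\in(0,p_0]$ there are distributions $\mathcal D,\widehat{\mathcal D}$ over $\{0,1\}^{3L+1}\times\{0,1\}$ with these properties:*

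1. *The coordinates satisfy the $c_0p\Delta$-weak learning assumption with respect to $\mathcal D$.*
2. *$\widehat{\mathcal D}$ has positive fraction $\mu$ and is obtained by flipping labels of mass at most $\mu p^L$ at one point.*
3. *With any depth limit $t\ge3L$, boosting on $\widehat{\mathcal D}$ has $F_k\le a_{k_L}$ on the support, for all $k$.*

In its proof, $c$, $C$, and all implicit constants depend only on $B$, and $p$ is sufficiently small. By (i), $m_k\in[c,1-c]$ for $k\le k_L$.

**The construction.** An input consists of a gate bit $g$ and $L$ blocks of three bits, all mutually independent. Block $j$ takes one of five values, which we call symbols:

| Symbol | Label | Probability of each |
|---|---|---|
| $010,\ 101$ | $1$ | $(1-p)\mu_j/2$ |
| $011,\ 100$ | $0$ | $(1-p)(1-\mu_j)/2$ |
| $\star=111$ | none | $p$ |

The two symbols of each label are bitwise complements. This has two consequences:

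- A proper subcube of a block contains at most one symbol of each label.
- Each coordinate of block $j$ is $0$ with probability $(1-p)/2$. Given this, the block is not $\star$, and its label is $1$ with probability $\mu_j$.

If $g=0$, then $y=0$. If $g=1$, we read the blocks in the order $L,L-1,\dots,1$, and $y$ is the label of the first block that is not $\star$. If this is block $j$, the input lies in *level $j$*. The single point with $g=1$ and all blocks $\star$ is *level $0$*. Let $V_j$ be the union of levels $0,\dots,j$, that is, the cell where $g=1$ and all blocks above $j$ are $\star$.

Under $\mathcal D$, level $0$ has label $0$. Under $\widehat{\mathcal D}$, it has label $1$ with probability $\mu$. Accordingly we set $\mu_0=\mu$ and $k_0=0$.

Let $\tilde\mu=\Pr_{\widehat{\mathcal D}}[y=1\mid g=1]$, which is at least $(1-p)\mu_L+p\mu$. We choose $\Pr[g=1]=q:=\mu/\tilde\mu$. This gives property 2, and
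$$q\ge\mu,\qquad 1-q\ge\tilde\mu-\mu\ge\tfrac12(\mu_L-\mu)\ge\tfrac12\Delta.\tag{2}$$

**Lemma 3.3** (The clean distribution is weakly learnable). *Property 1 holds.*

*Proof.* Condition on a cell in which both labels occur. The gate and the blocks remain independent. If $g$ is not fixed, then $\Pr[g=1\mid y=1]=1$ and $\Pr[g=1\mid y=0]\le q$. So $g$ has advantage at least $\Delta/2$ by (2).

Now suppose $g=1$. Call a block *live* if the cell allows it a labeled symbol. A live block allows one, two, or all four labeled symbols, and in the last case it is unrestricted. In every case it equals $\star$ with probability $O(p)$. Let $j$ be the highest live block, which exists because both labels occur.

*One labeled symbol.* Every example of the opposite label has $\star$ in block $j$. A coordinate separating the symbol from $\star$ has advantage $1-O(p)$.

*Two labeled symbols.* They have opposite labels, so a coordinate separating them has advantage $1-O(p)$. Since $\mathrm{Var}[y]\ge c$, this coordinate also has $|\mathrm{Cov}[h,y]|\ge c$.

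*Four labeled symbols.* It suffices to find a covariance of magnitude $cp\Delta$. Let $M=\mathbb E[y\mid\text{block }j=\star]$. For a coordinate $h_j$ of block $j$ and a coordinate $h$ of a lower block,
$$\mathrm{Cov}[h_j,y]=\tfrac{p(1-p)}2(M-\mu_j),\qquad \mathrm{Cov}[h,y]=p\,\mathrm{Cov}[h,y\mid\text{block }j=\star].\tag{3}$$
Consider the next live block $i<j$.

- If there is none, or it allows one labeled symbol, then $M$ is within $O(p)$ of $0$ or $1$. So $|\mathrm{Cov}[h_j,y]|\ge cp$.
- If it allows two, the previous case and (3) give a covariance of magnitude at least $cp$.
- If it allows four, then $M=\mu_i+p(M'-\mu_i)$, where $M'$ is the mean label when blocks $j$ and $i$ are both $\star$. Applying (3) at both blocks gives
$$\mathrm{Cov}[h_j,y]-\mathrm{Cov}[h_i,y]=\tfrac{p(1-p)}2(\mu_i-\mu_j).$$
One of the two covariances therefore has magnitude at least $p\Delta/8$. ∎

**Lemma 3.4** (Level $j$ stops after $k_j$ rounds). *For every $k$, inputs with $g=0$ have $F_k=b_k$, and examples in level $j$ with label $y$ have $F_k=f_{\min(k,k_j)}(y)$.*

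*Proof.* The claim holds for $k=0$. Assume it for $k$, and consider the next tree. Call level $j$ *frozen* if $k_j\le k$ and *active* otherwise. Let $J\ge1$ be the highest frozen level. We will show that the leaves are:

- the cell $g=0$;
- for each active level $j$, its four parts given by the labeled symbols of block $j$;
- the cell $V_J$, with leaf value $0$.

In a cell of the first two kinds, all examples share a label and a score. All gains there are zero, and the update is the ideal one. So this list of leaves completes the induction.

The *mean* of a set is the conditional expectation of $(y-\sigma(F_k),\omega(F_k))$ on it under $\widehat{\mathcal D}$. Let $v_j$ be the mean of level $j$ and $u_j$ the mean of $V_j$. Then $u_0=v_0$ and $u_j=(1-p)v_j+pu_{j-1}$.

Within $V_j$, condition on a coordinate of block $i\le j$ being $0$. This leaves the levels above $i$ unaffected and replaces the mean $u_i$ of $V_i$ by $v_i$. The new mean is therefore
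$$u_j+p^{j-i}(v_i-u_i)=u_j+p^{j-i+1}(v_i-u_{i-1}).\tag{4}$$

**Step 1: $V_J$ is not split.** A frozen level $j$ has mean residual $\mu_j\alpha_{k_j}-(1-\mu_j)\beta_{k_j}=0$. By (4), $V_J$ and both children of each of its splits have $R=0$. So if the tree reaches $V_J$, it is a leaf of value $0$.

**Step 2: all levels are frozen.** Suppose $J=L$, and let $(R,W)=U(\{g=0\})$, so that $R\ne0$. The gate has positive gain, and the terms for its two children sum to $R^2/W$. For any other coordinate they sum to
$$\frac{\pi^2R^2}{\pi W+w_0}+\frac{(1-\pi)^2R^2}{(1-\pi)W+w_1}<\frac{R^2}{W},$$
where $\pi=(1-p)/2$ and $w_0,w_1>0$ are the weights contributed by $V_L$. The root therefore splits on $g$, as required.

From now on some level is active, so $k<k_L$ and all scores lie in $[-B,B]$. Suppose a node has mean $u$, and its children have conditional probabilities $\pi_0,\pi_1$ and means $u^0,u^1$. By (1), the gain divided by the mass of the node is
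$$\Theta\big((\pi_0/\pi_1)\det(u^0,u)^2\big)=\Theta\big(\pi_0\pi_1\det(u^0,u^1)^2\big).\tag{5}$$
We normalize all gains in this way below.

Let $\phi(m)=\rho(me_1+(1-m)e_0)$. Since $\det(e_1,e_0)$ is positive and $\Theta(1)$, so is $\phi'$ on $[0,1]$. Also $\phi(m_k)=0$. By (ii), every level $l$, frozen or active, satisfies
$$\rho(v_l)=\phi(\max(\mu_l,m_k)).\tag{6}$$
Each $\rho(u_j)$ thus lies in $[\phi(c),\phi(1-c)]$, which gives
$$|\det(e_y,u_j)|\ge c\qquad\text{for }y\in\{0,1\}\text{ and all }j.\tag{7}$$

**Step 3: the root splits on the gate.** By (2), (5), and (7), the gate has gain at least $c(1-q)$. The first coordinate of every $v_l$ is $O(\mu_L-\mu)=O(1-q)$, and so is the first coordinate of the mean of the root. By (4), conditioning on a coordinate of block $i$ being $0$ shifts the mean of the root by $qp^{L-i+1}(v_i-u_{i-1})$. The gain of this coordinate is therefore $O(p^2(1-q)^2)$, and the gate wins.

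**Step 4: if level $j$ is active, $V_j$ splits on block $j$.** Let $s=\mu_j-\max(\mu_{j-1},m_k)>0$. For every $l<j$,
$$s\le\mu_j-\max(\mu_l,m_k)\le B(j-l)s.$$
Indeed, if level $j-1$ is frozen, the middle term equals $s$. Otherwise $s\ge\Delta$, and we apply (iii). Together with (6), this gives
$$\det(v_j,v_l)\ge cs\quad(l<j),\qquad|\det(v_l,v_{l'})|\le Cs\,\big((j-l)+(j-l')\big)\quad(l,l'\le j).$$

The vector $u_i$ is the average of $v_l$ over a random $l\le i$ with $\mathbb E[i-l]\le p/(1-p)\le1$. By bilinearity,
$$\det(v_j-u_{j-1},u_j)=\det(v_j,u_{j-1})\ge cs,\qquad|\det(v_i-u_{i-1},u_j)|\le Cs(j-i+1).$$
By (4) and (5), each coordinate of block $j$ has gain at least $cp^2s^2$. A coordinate of block $i<j$ has gain at most $Cp^{2(j-i+1)}(j-i+1)^2s^2=O(p^4s^2)$. All other coordinates are constant on $V_j$. So a coordinate of block $j$ wins.

**Step 5: the tree reads the rest of block $j$.** Consider the part of $V_j$ where block $j$ lies in a proper subcube containing at least two symbols. A coordinate of a lower block affects the mean only when block $j$ is $\star$. This has conditional probability $O(p)$, so the coordinate has gain $O(p^2)$.

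If two labeled symbols remain, a coordinate separating them has children of probability $\Theta(1)$, with means $e_0+O(p)$ and $e_1+O(p)$. Its gain is at least $c$. Otherwise one labeled symbol and $\star$ remain, and separating them has gain at least $cp$ by (5) and (7). In both cases the best split is a coordinate of block $j$.

Thus at most three layers of splits divide $V_j$ into its four labeled parts and $V_{j-1}$. Starting from $V_L$, the tree reaches $V_J$ by depth $1+3(L-1)<t$. ∎

Lemma 3.4 gives property 3, since $a_k$ increases and $b_k\le a_0$. This proves Proposition 3.2. It remains to find a schedule for XGBoost.

*Proof of Theorem 3.1.* For XGBoost, the ideal updates read $\alpha_{k+1}=\alpha_k/\psi(\alpha_k)$ and $\beta_{k+1}=\beta_k/\psi(\beta_k)$, where
$$\psi(r)=r+(1-r)e^{\nu/(1-r)}=1+\nu+\sum_{n\ge2}\frac{\nu^n}{n!\,(1-r)^{n-1}}.$$
Hence
$$\frac{m_{k+1}}{1-m_{k+1}}=\frac{m_k}{1-m_k}\cdot\frac{\psi(\alpha_k)}{\psi(\beta_k)}.\tag{8}$$
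On $[0,1-\mu]$, the derivative $\psi'$ is positive and $\Theta_\mu(\nu^2)$. For $k<K$ we have $\beta_k\le\mu<\frac12\le\alpha_k\le1-\mu$, and $m_k$ is bounded away from $0$ and $1$. So $m_{k+1}-m_k$ is positive and $\Theta_\mu(\nu^2)$.

Proposition 3.2 therefore applies with $L=K$, $k_j=j-1$, $\Delta=\Theta_\mu(\nu^2)$, and $B$ depending only on $\mu$. Take $p=\gamma/(c_0\Delta)$, which is at most $p_0$ when $\gamma\le c\nu^2$. All scores remain at most $a_{K-1}\le0$. The error is then $\Pr_{\mathcal D}[y=1]\ge\mu(1-p^K)\ge\mu/2$. ∎

The first tree in this run is a Gini tree, because $F_0$ is constant. With majority labels at its leaves it errs only on $V_1$, which has mass at most $p^{K-1}$.

## 4 Proof of Theorem 1.2: Each round costs at most one factor of $\gamma$

We measure the distance from the ideal scores by
$$\mathrm{dev}_k(x,y)=\min\{1,|F_k(x)-f_k(y)|\},\qquad\delta_k=\mathbb E_{\widehat{\mathcal D}}[\mathrm{dev}_k].$$
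A leaf value is at most $\sup_x1/\omega(F_k(x))$ in magnitude. By induction, the scores of the first $n$ rounds are bounded in terms of $\nu,\mu,n$ alone. Let $\Lambda=\Lambda(\nu,\mu,n)$ bound $1/\omega$ on these scores. For first-order boosting, $\Lambda=1$.

**Theorem 4.1** (Formal version of Theorem 1.2). *Let $\mathcal H$ satisfy the $\gamma$-weak learning assumption with respect to $\mathcal D$. Let $\widehat{\mathcal D}$ be a corruption of rate $\eta>0$ with positive fraction $\mu$. Suppose $|a_k|,|b_k|\le B$ for $k<n$, and $t\ge\Lambda/\eta^2$. Then, for either booster and some $C$ depending only on $B$,*
$$\delta_n+\eta\le\eta\,(1+C\nu/\gamma)^n.$$
*If $n\ge K$, the error after $n$ rounds is at most $\eta(1+C\nu/\gamma)^n/\min\{1,a_n,|b_n|\}$.*

Taking $n=K$ gives error $O_{\nu,\mu}(\eta/\gamma^K)$. Together with Theorem 3.1, this shows that for $K\ge2$, XGBoost has
$$\eta^\star=\Theta_{\nu,\mu,\varepsilon}(\gamma^K).$$

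Our analysis of one round adapts the covariance argument of [BLMT22], treating the accumulated deviation as extra noise. Fix $k<n$. Constants now depend only on $B$. For a cell $A$, write $\mathcal D_y(A)=\mathcal D(A\times\{y\})$ and define
$$\mathrm{err}(A)=\min_y\mathcal D_y(A),\qquad U^*(A)=\mathcal D_1(A)e_1+\mathcal D_0(A)e_0,$$
$$N(A)=\mathbb E_{\widehat{\mathcal D}}[\mathrm{dev}_k\mathbf 1_A]+|\mathcal D-\widehat{\mathcal D}|(A\times\{0,1\}).$$
Here $|\mathcal D-\widehat{\mathcal D}|$ is the variation measure, so $N$ is additive and $N(\mathcal X)\le\delta_k+2\eta$. Both $\sigma$ and $\omega$ are $1$-Lipschitz with values in $[0,1]$, so
$$\|U(A)-U^*(A)\|_\infty\le N(A).\tag{9}$$

**Lemma 4.2** (Impure cells have gain or noise). *If $G(A)$ is the maximum gain at a cell $A$, then*
$$\gamma\,\mathrm{err}(A)\le C\Big(N(A)+\sqrt{\widehat{\mathcal D}(A)\,G(A)}\Big).$$

*Proof.* The claim is immediate if $\mathrm{err}(A)=0$ or $N(A)\ge\mathcal D(A)$. Otherwise $\widehat{\mathcal D}(A)\le2\mathcal D(A)$. Let $A_0$ be a child of a split with advantage at least $\gamma$ under $\mathcal D$. Then
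$$|\det(U^*(A_0),U^*(A))|\ge\gamma\,\mathcal D_0(A)\mathcal D_1(A)\det(e_1,e_0)\ge c\gamma\,\mathrm{err}(A)\,\mathcal D(A).$$
By (9), replacing $U^*$ by $U$ changes the determinant by at most $CN(A)\mathcal D(A)$. On the other hand, (1) and $\omega\le1$ give
$$|\det(U(A_0),U(A))|\le\sqrt{\widehat{\mathcal D}(A)^3G(A)}\le2\mathcal D(A)\sqrt{\widehat{\mathcal D}(A)G(A)}.$$
Dividing by $\mathcal D(A)$ finishes the proof. ∎

**Lemma 4.3** (The leaves are nearly pure). *The leaves of the tree fitted to $F_k$ satisfy $\sum_A\mathrm{err}(A)\le C(\delta_k+\eta)/\gamma$.*

*Proof.* For $0\le i<t$, let $\mathcal P_i$ be the partition obtained by truncating the tree at depth $i$. Each $A\in\mathcal P_i$ is either split at depth $i$ with gain $G(A)$, or is a leaf with $G(A)=0$.

The gains of all splits telescope to at most $\sum_{\text{leaves}}R^2/W\le\Lambda$. So some $i$ has $\sum_{A\in\mathcal P_i}G(A)\le\Lambda/t\le\eta^2$. Summing Lemma 4.2 over $\mathcal P_i$ and applying Cauchy–Schwarz gives the bound for $\mathcal P_i$. Refining a partition cannot increase $\sum_A\mathrm{err}(A)$. ∎

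*Proof of Theorem 4.1.* Let $A$ be a leaf, and let $y_A$ be its majority label under $\mathcal D$. By (9),
$$W(A)\,|\rho(U(A))-\rho(e_{y_A})|=|R(A)-\rho(e_{y_A})W(A)|\le C(\mathrm{err}(A)+N(A)).$$
The deviation of an example $(x,y)$ in $A$ increases by at most $\nu|\rho(U(A))-\rho(e_y)|$. It can increase only if $\mathrm{dev}_k(x,y)<1$. In that case $\omega(F_k(x))\ge c$, so such examples have total mass at most $CW(A)$. The examples with $y\ne y_A$ have mass at most $\mathrm{err}(A)+N(A)$, and $|\rho(e_1)-\rho(e_0)|\le C$.

By the triangle inequality, $A$ contributes at most $C\nu(\mathrm{err}(A)+N(A))$ to $\delta_{k+1}-\delta_k$. Summing over the leaves and using Lemma 4.3,
$$\delta_{k+1}+\eta\le(1+C\nu/\gamma)(\delta_k+\eta).$$
Since $\delta_0=0$, the first claim follows. For $n\ge K$, a misclassified example has $\mathrm{dev}_n\ge\min\{1,a_n,|b_n|\}$. Markov's inequality bounds the error on $\widehat{\mathcal D}$, and passing to $\mathcal D$ adds at most $\eta$. ∎

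The next corollary covers larger learning rates, such as $\nu=0.3$ with $\mu=1/4$.

**Corollary 4.4** (Logistic loss). *Fix $\mu\in(0,\frac12)$ and $\nu<\mu/(1-\mu)$. For every sufficiently small $\varepsilon$ there are integers $L$ and $n$, both equal to $\ln(1/\varepsilon)/\nu\pm O_{\nu,\mu}(1)$, such that as $\gamma\to0$:*

1. *Noise of rate $O(\gamma^L)$ can keep the clean logistic loss of XGBoost above $\varepsilon$ in all rounds, for every $t\ge3L$.*
2. *At noise rate $c\gamma^n$, $n$ rounds with sufficiently deep trees achieve loss at most $\varepsilon$.*

*The constants in these rates depend on $\nu,\mu,\varepsilon$.*

*Proof.* Both $a_k$ and $-b_k$ evolve under the map $z\mapsto z+\nu(1+e^{-z})$, so both equal $\nu k+O(1)$. The ideal loss on each label is thus $\Theta(e^{-\nu k})$. The map is increasing for $z>\ln\nu$, and $\ln\nu<a_0<-b_0$. Hence $a_k<-b_k$, that is, $\alpha_k>\beta_k$, for all $k$. By (8), $m_k$ is strictly increasing.

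Proposition 3.2 now applies with $k_j=j-1$ for any $L\ge2$, with $B$ and $\Delta$ depending on $\nu,\mu,L$. It keeps the loss at least $\frac\mu2\ln(1+e^{-a_{L-1}})=\Theta(e^{-\nu L})$, which proves the first claim.

For the second, choose $n$ so that the ideal loss is at most $\varepsilon/2$. The scores are bounded and the loss is Lipschitz. By Theorem 4.1, the clean loss is at most $\varepsilon/2+O(\delta_n+\eta)=\varepsilon/2+O(\eta/\gamma^n)$. ∎

## 5 Proof of Theorem 1.3: First-order boosting at all small learning rates

**Theorem 5.1** (Formal version of Theorem 1.3). *Fix $\mu\in(0,\frac12)$ and $\varepsilon\in(0,\mu/2)$. For all sufficiently small $\nu$ and $\gamma$, first-order boosting has*
$$\ln(1/\eta^\star)=\Theta_{\mu,\varepsilon}\Big(\frac{\ln(1+\nu/\gamma)}{\nu}\Big).$$

The balance point of this booster travels a constant distance, which leaves room for better schedules.

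**Lemma 5.2** (Drift of the balance point). *For first-order boosting with sufficiently small $\nu$, we have $0<m_{k+1}-m_k\le\nu$ for $k\le K-2$. Moreover, $m_{K-1}-m_0\ge c_1$ for some $c_1=c_1(\mu)>0$.*

*Proof.* From $k$ to $k+1$, the log-odds $\ln(\beta_k/\alpha_k)$ of $m_k$ increases by
$$\int_{a_k}^{a_{k+1}}\sigma(z)\,dz-\int_{b_{k+1}}^{b_k}(1-\sigma(z))\,dz.$$
This is at most $\nu$, so $m_{k+1}-m_k\le\nu$. The two intervals have lengths $\nu\alpha_k>\nu\beta_k$. We have $\sigma'\ge\sigma'(a_0)$ on the first and $\sigma'\le\sigma'(a_0)$ on the second.

So the first integral is at least $\nu\sigma'(a_k)+\frac12(\nu\alpha_k)^2\sigma'(a_0)$, and the second is at most $\nu\sigma'(b_k)+\frac12(\nu\beta_k)^2\sigma'(a_0)$. The increase therefore exceeds $\nu(\sigma'(a_k)-\sigma'(a_0))\ge0$.

Finally, $a_k\ge a_0/2$ for $\Omega_\mu(1/\nu)$ indices $k\le K-2$, and each of these contributes $\Omega_\mu(\nu)$. ∎

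*Proof of Theorem 5.1.* We first bound $\eta^\star$ from above. Let $B=\max\{2,2|a_0|\}$, let $c_0,p_0$ be as in Proposition 3.2, and set
$$\Delta=C(\nu+\gamma),\qquad C=\max\{1,1/(c_0p_0)\}.$$
Starting from $k_1=0$, let $k_{j+1}$ be the first index $k\le K-1$ with $m_k\ge m_{k_j}+\Delta$, for as long as one exists. By Lemma 5.2 the gaps lie in $[\Delta,2\Delta]$, and we obtain $L\ge c_1/(2\Delta)\ge2$ indices.

Take $p=\gamma/(c_0\Delta)\le p_0\gamma/(\nu+\gamma)$. Proposition 3.2 gives error at least $\mu/2$ in all rounds, at noise rate at most $p^L$. Hence
$$\ln(1/\eta^\star)\ge\Omega\Big(\frac{1+\ln(1+\nu/\gamma)}{\nu+\gamma}\Big)\ge\Omega\Big(\frac{\ln(1+\nu/\gamma)}{\nu}\Big).$$
The last step is clear for $\nu\ge\gamma$. For $\nu<\gamma$ it follows from $\ln(1+\nu/\gamma)\le\nu/\gamma$.

For the other direction, let $n=O_\mu(1/\nu)$ be the first index with $a_n\ge1$. The ideal scores up to round $n$ are $O_\mu(1)$, and $|b_n|\ge|a_0|$. Theorem 4.1 bounds the error by $O(\eta)\,(1+\nu/\gamma)^{O(1/\nu)}$. Since $(1+\nu/\gamma)^{1/\nu}\ge2$, constant factors can be absorbed into the exponent. ∎

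## 6 Conclusion

The noise tolerance of a single greedy tree does not survive boosting with shrinkage. Mistakes made by one tree act as noise for the next, and in the worst case this compounds in every round. At a fixed learning rate XGBoost tolerates noise of rate $\Theta(\gamma^K)$, and at small learning rates first-order boosting tolerates only $\exp(-\Theta(1/\gamma))$.

Several questions remain. We have not determined the rate for XGBoost when $\nu\ll\sqrt\gamma$. Our construction relies on the distribution-specific assumption of [BLMT22] and on a nonuniform marginal, so the rates could be better under the distribution-independent assumption or with uniform features. We also do not know whether row or column subsampling prevents freezing.

## A Other related work

**Boosting with noise.** Servedio [Ser03] designed a smooth booster that withstands malicious noise. Long and Servedio [LS10] showed that random label noise defeats convex potential boosters, using linear models for which the minimizer of the loss is itself a bad classifier. Mansour, Nock, and Williamson [MNW22] showed that boosting a decision tree avoids the failure on that data. In our examples, the available trees include a perfect classifier, and the first greedy tree is already accurate. The failure comes from the interaction of successive trees.

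**Failures of greedy and Newton steps.** It is classical that parities have zero gain (see [Kea96]), and our blocks build on this fact. Zozoulenko et al. [ZFCG26] give a loss on which Newton boosting diverges, together with a regularized variant that converges. Our lower bounds involve no divergence, since every leaf takes either the ideal step or no step.

## B Finite samples and regularization

On a sample, XGBoost computes $R$ and $W$ as sums and replaces each denominator $W$ by $W+\lambda$. It splits a node only if both children have weight at least $w$ and the gain exceeds a threshold $\theta$.

**Proposition B.1.** *Fix an instance from Proposition 3.2 with noise rate $\eta$ and $a_{k_L}<0$. Fix $t\ge3L$, $\lambda,w\ge0$, $\theta>0$, and a number of rounds $T$. With probability $1-o(1)$ over $n$ examples from $\mathcal D$, an adversary can replace $(\eta+o(1))n$ of them so that the booster predicts $0$ on the whole support in each of the first $T$ rounds.*

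*Proof.* The support is finite. By the law of large numbers, this budget lets the adversary bring the count of every labeled point within $1$ of $n\widehat{\mathcal D}(x,y)$, using only the support of $\widehat{\mathcal D}$. We show by induction that the leaves are those of Lemma 3.4 and that the scores differ from those in that lemma by $O(1/n)$. The initial score satisfies this.

Given the bound on the scores, the sample vector of each cell $A$ is $nU(A)+O(1)$. Each sample gain is then $n$ times the population gain, up to $O(1)$, and each nonempty child has weight $\Theta(n)$. For large $n$, all strict comparisons in Steps 2–5 persist, and the winning splits pass both thresholds.

At $V_J$, all residual sums are $O(1)$, so all gains are $O(1/n)<\theta$. In each other listed leaf, the examples share a label. They also share a score, because they have been in the same leaf in every round. Since $m\mapsto m^2/(m\omega+\lambda)$ is superadditive, no split there has positive gain.

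The leaves are therefore unchanged, and their values are within $O(1/n)$ of the population values. All scores remain at most $a_{k_L}+O(1/n)<0$. ∎
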